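# Pointwise deconvolution with shuffled errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density at a point from noisy data when the errors actually committed are also observed, in an unknown order. We find the minimax rate over Sobolev balls with a bounded moment of order $p\ge0$. The errors are assumed to have a smooth, regularly decaying characteristic function, and either smooth power tails of index $\alpha$ or finite moments of all orders ($\alpha=\infty$). The shuffled errors are worth a power of $n$ noise-free observations if $\alpha<1+p$, and $(\log n)^2$ such observations if $\alpha=1+p$. They do not improve the classical rate if $\alpha>1+p$. For an arbitrary known error density, we also characterize uniform consistency over a Sobolev ball.

**Résumé.** *Déconvolution ponctuelle avec erreurs permutées.* On suppose que les erreurs de mesure sont observées, mais dans un ordre inconnu. Sous des hypothèses de régularité sur leur fonction caractéristique et sur leurs queues, on détermine la vitesse minimax ponctuelle sur des boules de Sobolev avec contrainte de moment. Pour une densité d'erreur connue quelconque, on caractérise la consistance uniforme sur une boule de Sobolev.

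## 1. Introduction

We work in the convolution model
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$
All the variables on the right are independent, the $X_j$ with density $f$ and the $\varepsilon_j$ with density $f_\varepsilon$. The target is $f(x)$ at a fixed point $x$. The data are $Y_1,\dots,Y_n$ and the *order statistics* of $\varepsilon_1,\dots,\varepsilon_n$. Every error is thus available, but not the observation it belongs to. This happens when a file is masked by additive noise and the noise values are released without identifiers.

Comte and Lacour [4] bound the pointwise risk when the noise sample is independent of the $Y_j$. Neumann [14] and Johannes [11] treat the integrated risk, and Johannes and Siebel [12] treat linear functionals under multiplicative errors. An independent noise sample can at best replace the knowledge of $f_\varepsilon$. It therefore cannot beat the known-error rates of Fan [7] and Butucea and Comte [3], which are logarithmic for supersmooth errors. Kato and Sasaki [13] allow the two samples to be dependent, but again use the second to estimate the error law. We ask whether the errors themselves, once shuffled, are worth more than their law.

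Such data form a broken sample in the sense of DeGroot, Feder and Goel [5]. Bai and Hsing [1] and Jiao, Wu and Xu [10] study the detection of dependence in broken samples. Durot and Mukherjee [6] compare shuffled and independent samples in monotone regression. Brown [2] and Goldenshluger [8] estimate a service time law from unmatched Poisson arrivals and departures. The closest work is that of Hoffmann and Trabs [9]. They obtain minimax rates for a compactly supported dispersal density, with uniformly distributed Poisson parents and a scale depending on $n$, and they exhibit a competition between direct estimation and deconvolution. To our knowledge, the minimax rate has not been determined for a fixed error law on the whole line.

We show that this rate is governed by the tails of $\varepsilon$ relative to those of $X$. Theorem 3.3 gives it up to constants over Sobolev classes, under the regularity assumptions (A1)–(A3) on the errors. For Cauchy errors and a bounded first absolute moment of $X$, the classical rate $(\log n)^{-(2\delta-1)}$ becomes $n^{-(2\delta-1)/(4\delta)}$, where $\delta$ is the smoothness of $f$. Theorem 3.4 covers all known error densities, and shows that consistency is possible even in some cases where $f$ is not determined by the laws of $Y$ and $\varepsilon$.

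**Notations.** We write $\varphi^*(u)=\int e^{-iut}\varphi(t)dt$ and $\langle t\rangle=(1+t^2)^{1/2}$, so that $\langle t+t'\rangle\le\sqrt2\langle t\rangle\langle t'\rangle$. The $L^2$ norm is $\|\cdot\|$. Positive constants $c,C$ may depend on $x$, on $f_\varepsilon$ and on the class of densities, but not on $n$, $m$ or $f$. A ratio with zero denominator is set to $0$.

## 2. Estimation procedures

Let $\Lambda$ be a known upper bound for $f$. The three estimators below are symmetric in the errors, so they can be computed from the data. They do not use $f_\varepsilon$, except that their tuning will depend on its indices.

**The Fourier estimator.** Fix a smooth even function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and define $f_m$ by $f_m^*=\chi(\cdot/m)f^*$. Let $\hat f_Y^*$ and $\hat f_\varepsilon^*$ be the empirical characteristic functions. Up to the window $\chi$, the estimator of [4, 14] is
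$$\hat f^{(1)}_m=\frac1{2\pi}\int e^{ixu}\chi(u/m)\frac{\hat f_Y^*(u)}{\tilde f_\varepsilon^*(u)}\,du,\qquad \frac1{\tilde f_\varepsilon^*}=\frac{\mathbf 1\{|\hat f_\varepsilon^*|\ge n^{-1/2}\}}{\hat f_\varepsilon^*}.$$

**The product estimator.** Seen from $\varepsilon_j$, the cloud of the $Y_i$ consists of one point at $X_j$ and an independent background. A product over the cloud separates the two, and the background can be measured at displaced positions $\varepsilon_j+t$. The factorization idea goes back to Brown [2].

For $T\ge1$ let $a(e)=(1-|e/T-2|)_+$. For $v:\mathbb R\to[0,1]$ put
$$A(t)=\sum_{j=1}^na(\varepsilon_j)\Big[1-\prod_{i=1}^n\big(1-v(Y_i-\varepsilon_j-t)\big)\Big],$$
$$\bar A=\frac1{\sqrt T}\int_0^{\sqrt T}A(t)dt,\qquad S=\sum_{j=1}^na(\varepsilon_j).$$
Let $\hat\theta(v)$ be the projection of $(A(0)-\bar A)/(S-\bar A)$ on $[0,2\Lambda/m]$. Take a bounded kernel $K=K_+-K_-$ supported in $[-1,1]$ with $\int K=1$, and set
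$$\hat f^{(2)}_m=m\|K\|_\infty\big(\hat\theta(v_+)-\hat\theta(v_-)\big),\qquad v_\pm(t)=K_\pm(m(t-x))/\|K\|_\infty .$$

**The pair estimator.** This one uses weighted sums over all pairs, as in [8, 9], but only for the high frequencies. Given $m_1\le m$ and a weight $w\ge0$, define $H$ by $H^*=\chi(\cdot/m)-\chi(\cdot/m_1)$, and let
$$U=\sum_{i,j=1}^nw(\varepsilon_j)H(x-Y_i+\varepsilon_j),\qquad W=\sum_{j=1}^nw(\varepsilon_j). \tag{2}$$
Then $\hat f^{(3)}_m$ is the projection of $\hat f^{(1)}_{m_1}+U/W$ on $[0,\Lambda]$.

## 3. Study of the minimax pointwise risk

For $\delta>1/2$ and $p\ge0$, consider
$$\mathcal F_p=\Big\{f\text{ density}:\ \int|f^*(u)|^2\langle u\rangle^{2\delta}du\le l,\ \ \int|t|^pf(t)dt\le B\Big\}.$$
We suppose that some density $f_\circ$ satisfies both inequalities strictly. In particular, $\mathcal F_0$ is the Sobolev class of [4]. The members of $\mathcal F_p$ are taken continuous, and they are bounded by a constant $\Lambda=\Lambda(\delta,l)$. We choose $K$ with vanishing moments of orders $1,\dots,\lceil\delta\rceil$. The minimax risk is
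$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F_p}\mathbb E\big[(\hat f-f(x))^2\big],$$
where $\hat f$ may depend on the data and on $f_\varepsilon$.

We use three assumptions. The first is that of [4], and the second is a derivative condition of the kind used in [7].

**(A1)** There are $s\ge0$, $b>0$ and $\gamma\in\mathbb R$, with $\gamma>0$ if $s=0$, such that $|f_\varepsilon^*(u)|\asymp\langle u\rangle^{-\gamma}e^{-b|u|^s}$ on $\mathbb R$.

**(A2)** Outside a compact set, $f_\varepsilon^*$ is $C^\infty$ and $|(f_\varepsilon^*)^{(j)}(u)|\le C_j|u|^{js}|f_\varepsilon^*(u)|$ for all $j$.

**(A3)** Either there is $\alpha\in(0,\infty)$ such that $f_\varepsilon(t)\asymp|t|^{-1-\alpha}$ and $|f_\varepsilon'(t)|\le C|t|^{-2-\alpha}$ for large $|t|$, or all moments of $\varepsilon$ are finite. In the latter case we set $\alpha=\infty$.

They hold for Gaussian, Laplace, Student and symmetric stable errors. Define
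$$r_n=\begin{cases}n^{-(2\delta-1)/(2\delta+2\gamma)},&s=0,\\ (\log n)^{-(2\delta-1)/s},&s>0,\end{cases}\qquad N_n=\begin{cases}n^{\nu},&\alpha<1+p,\\(\log n)^2,&\alpha=1+p,\\1,&\alpha>1+p,\end{cases}$$
where $q=\min(p,\alpha)$ and $\nu=1-\alpha/(1+q)$.

**Proposition 3.1.** *The following bounds hold uniformly over $\mathcal F_p$, for $n$ large enough.*

*(i) Under (A1), $\mathbb E(\hat f_m^{(1)}-f_m(x))^2\le Cn^{-1}\int_{-m}^m|f_\varepsilon^*|^{-2}$. Let $m_1=n^{1/(2\delta+2\gamma)}$ if $s=0$, and $m_1=(\log n/(4b))^{1/s}$ if $s>0$. Then $\mathbb E(\hat f^{(1)}_{m_1}-f(x))^2\le Cr_n$.*

*(ii) Assume (A3) with $\alpha<1+p$, and take $T=n^{1/(1+q)}$ and $m=N_n^{1/(2\delta)}$. Then*
$$\mathbb E(\hat f^{(2)}_m-f(x))^2\le CN_n^{-(2\delta-1)/(2\delta)}.$$

*(iii) Assume (A1)–(A3) with $\alpha=1+p$ and $s>\delta$. Take $m_1$ as in (i), $m=N_n^{1/(2\delta)}$, $\zeta=2^{-s-4}/(1+\alpha)$ and*
$$w(e)=e^\alpha\,\mathbf 1\{n^{(1-2\zeta)/\alpha}\le e\le n^{(1-\zeta)/\alpha}\}.$$
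*Then $\mathbb E(\hat f^{(3)}_m-f(x))^2\le CN_n^{-(2\delta-1)/(2\delta)}$.*

The lower bound needs no assumption on the errors. Fix an even integer $\beta>2+p$. Let $\kappa$ be the density proportional to $\langle t\rangle^{-\beta}$, and put $\kappa_k=\kappa(\cdot-k)$ and $\rho_k=\int\kappa_kf_\varepsilon$ for $k\in\mathbb Z$. Call a probability $h$ on $\mathbb Z$ *admissible* if $h_0\ge1/2$ and $\sum_j\langle j\rangle^ph_j\le2$, and set
$$\mathcal N(h)=\sum_{k\in\mathbb Z}\rho_k\min\Big(n,\frac1{(h*\rho)_k}\Big).$$
The role of $h$ is to give $f$ a tail that hides the observations having large errors.

**Proposition 3.2.** *Let $f_\varepsilon$ be any density and $u_0\in(0,1]$. There is $c_*>0$ with the following property. Let $n\ge1$, let $h$ be admissible, and let $\psi$ be a real Schwartz function with $\psi^*=0$ on $[-u_0,u_0]$. If*
$$\sup_t\langle t\rangle^{2\beta}\psi^2(t)+\int|\psi^*|^2\langle u\rangle^{2\delta}+\mathcal N(h)\int\langle t\rangle^{2\beta}\psi^2+n\int\langle t\rangle^\beta(\psi*f_\varepsilon)^2\le c_*, \tag{3}$$
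*then $R_n\ge\psi(x)^2/8$.*

The two propositions match.

**Theorem 3.3.** *Under (A1)–(A3), as $n\to\infty$,*
$$R_n\asymp\min\big(r_n,\ N_n^{-(2\delta-1)/(2\delta)}\big).$$

| | $s=0$ | $s>0$ |
|---|---|---|
| $\alpha<1+p$ | $n^{-(2\delta-1)\max\left(\frac{\nu}{2\delta},\frac1{2\delta+2\gamma}\right)}$ | $n^{-\nu(2\delta-1)/(2\delta)}$ |
| $\alpha=1+p$ | $n^{-(2\delta-1)/(2\delta+2\gamma)}$ | $(\log n)^{-(2\delta-1)/\min(s,\delta)}$ |
| $\alpha>1+p$ | $n^{-(2\delta-1)/(2\delta+2\gamma)}$ | $(\log n)^{-(2\delta-1)/s}$ |

*Table 1. Order of $R_n$ under (A1)–(A3), with $\nu=1-\alpha/(1+\min(p,\alpha))$.*

Here $r_n$ is the minimax rate when $f_\varepsilon$ is known and only the $Y_j$ are observed, whatever $p$ is (see Section 6). The other term is the rate for $N_n$ noise-free observations.

Consider first the class $\mathcal F_0$ of [4] and symmetric stable errors, $f_\varepsilon^*(u)=e^{-|u|^s}$. For $s>1$ the rate is unchanged. For $s<1$ it becomes $n^{-(1-s)(2\delta-1)/(2\delta)}$. Cauchy errors lie on the boundary, and the rate then improves exactly when $\delta<1$.

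Moments of $X$, which have no effect on $r_n$, now matter. For Student errors with three degrees of freedom, the rate is logarithmic if $p\le2$ and polynomial if $p>2$. It equals $n^{-(2\delta-1)/(8\delta)}$ for all $p\ge3$.

The last result drops (A1)–(A3) altogether.

**Theorem 3.4.** *Let $p=0$, let $f_\varepsilon$ be any known density, and put $\pi_k=\mathbb P(k\le\varepsilon_1<k+1)$. Then $R_n\to0$ if and only if the zero set of $f_\varepsilon^*$ has empty interior or $\sum_k\sqrt{\pi_k}=\infty$.*

For instance, the densities proportional to $(\sin t/t)^2$ and $(\sin t/t)^4$ both have compactly supported Fourier transforms, so classical deconvolution is impossible for either. With shuffled errors, $f(x)$ can be estimated uniformly consistently in the first case and not in the second.

In the proofs we write $g=f_\varepsilon$ and $N=N_n$.

## 4. Proof of Proposition 3.1

Since $|1-K^*(u)|\le C\min(1,|u|^{\lceil\delta\rceil+1})$, the Cauchy–Schwarz inequality gives, for $m\ge1$,
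$$(f_m(x)-f(x))^2+\big(\mathbb E[mK(m(X_1-x))]-f(x)\big)^2\le Cm^{1-2\delta}. \tag{4}$$

### Proof of (i)

The bound of [4] requires independent samples, so we argue conditionally. Write $\hat f^{(1)}_m=n^{-1}\sum_j\varphi(Y_j)$, where $\varphi$ depends only on the errors and $\|\varphi\|^2\le\int_{-m}^m|1/\tilde f_\varepsilon^*|^2$. Given $(\varepsilon_1,\dots,\varepsilon_n)$, the $Y_j$ are independent with densities bounded by $\Lambda$. The conditional variance is therefore at most $\Lambda\|\varphi\|^2/n$.

The conditional mean of $\hat f_Y^*$ is $f^*\hat f_\varepsilon^*$. Hence the squared conditional bias with respect to $f_m(x)$ is at most $l\int_{-m}^m\mathbf 1\{|\hat f^*_\varepsilon|<n^{-1/2}\}$.

Chebyshev's inequality gives $\mathbb P(|\hat f_\varepsilon^*|\le|g^*|/2)\le4/(n|g^*|^2)$. It follows that
$$\mathbb E|1/\tilde f_\varepsilon^*|^2\le8|g^*|^{-2},\qquad\mathbb P(|\hat f_\varepsilon^*|<n^{-1/2})\le4/(n|g^*|^2).$$
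This proves the first bound. The second follows from (4) and (A1).

### Proof of (ii)

We have $N=nT^{-\alpha}\le T$. The moment constraint and (A3) give
$$n\,\mathbb P(Y_1\ge T/2)\le CnT^{-q}=CT. \tag{5}$$
By (A3), $\sigma:=\mathbb ES\asymp N$. Moreover, the function $nag$ is bounded by $CN/T$ and has Lipschitz constant at most $CN/T^2$.

Let $v$ be $v_+$ or $v_-$. It is supported in $[x-1,x+1]$ and $\int v\le2/m$. Put $\theta(t)=\mathbb Ev(X_1-t)$ and $\theta=\theta(0)$. Then $\theta(t)\le2\Lambda/m$ and $\int\theta(t)dt\le2/m$. In what follows $0\le t\le\sqrt T$.

*Expectations.* Let $Q(e)=1-(1-\mathbb Ev(Y_1-e))^{n-1}$, so that $Q(e)\le n\mathbb Ev(Y_1-e)$. By (5), $\int_T^{4T}Q\le CT/m$. In the $j$th summand of $A(t)$, the factor with $i=j$ equals $1-v(X_j-t)$. It is independent of $\varepsilon_j$ and of the other factors. Hence
$$\mathbb EA(t)=\theta(t)\sigma+(1-\theta(t))D(t),\qquad D(t)=n\int_T^{4T}(ag)(e-t)Q(e)de\in[0,\sigma].$$
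The bounds on $nag$ yield $D(t)\le CN/m$ and $|D(t)-D(0)|\le CN/(m\sqrt T)$. Consequently
$$\mathbb EA(t)\le\frac{CN}m,\qquad(\mathbb E\bar A-D(0))^2\le\frac{CN^2}{m^2T}\le\frac{CN}m. \tag{6}$$

*Variances.* Let $A'(t)$ be the statistic $A(t)$ computed without the first pair, and let $\xi\in[0,1]$ be the first summand of $A(t)$. Then
$$0\le A(t)-A'(t)\le\xi+\sum_{j\ge2}a(\varepsilon_j)v(Y_1-\varepsilon_j-t).$$
We have $n\mathbb E\xi^2\le\mathbb EA(t)\le CN/m$. Given $Y_1$, the last sum has independent terms in $[0,1]$, and its mean is at most $CN(Tm)^{-1}\mathbf 1\{Y_1\ge T/2\}$. This mean is bounded, so the conditional second moment obeys a bound of the same form.

The Efron–Stein inequality and (5) now give
$$\operatorname{Var}A(t)\le n\mathbb E(A(t)-A'(t))^2\le CN/m.$$
By convexity, $\operatorname{Var}\bar A\le CN/m$ as well. Finally, $\operatorname{Var}S\le\sigma$.

*Conclusion.* Consider
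$$A(0)-\bar A-\theta(S-\bar A)=\big(A(0)-\mathbb EA(0)\big)-(1-\theta)\big(\bar A-D(0)\big)-\theta(S-\sigma).$$
By the preceding bounds, its second moment is at most $CN/m$. Since $m\to\infty$, (6) gives $\mathbb E\bar A\le\sigma/4$ for large $n$, and so $\mathbb P(S-\bar A<\sigma/2)\le C/N$. On that event the projection ensures $|\hat\theta(v)-\theta|\le2\Lambda/m$. Thus $\mathbb E(\hat\theta(v)-\theta)^2\le C/(Nm)$. With (4), the risk of $\hat f_m^{(2)}$ is at most $C(m^{1-2\delta}+m/N)$, as required.

### Proof of (iii)

Here $1\le m_1\le m$ for large $n$. The function $H$ is a difference of two rescalings of a fixed Schwartz function, so
$$\int\langle t\rangle^p|H|\le C,\qquad\int\langle t\rangle^pH^2\le Cm.$$
Its Fourier transform is supported in $m_1/2\le|u|\le m$. For an integer $J>p+1/2$, the Cauchy–Schwarz inequality, Plancherel's formula and (A1)–(A2) give
$$\int\langle t\rangle^p|H*g|\le C\sum_{j\le J}\|(H^*g^*)^{(j)}\|\le(\log n)^Cn^{-2^{-s-2}}\le Cn^{-3\zeta}. \tag{7}$$
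Since $p<\alpha$, we have $\mathbb E|Y_1|^p\le C$. Put $T_1=n^{(1-2\zeta)/\alpha}$ and note that $T_1^{1+\alpha}\ge n$. On the support of $w$ we have $(wg)(e)\asymp1/e$. As $\alpha=1+p$, this gives
$$w^2g\le C|e|^p,\qquad wg\le Cn^{2\zeta-1}|e|^p,\qquad(wg)^2\le Cn^{-1}|e|^p. \tag{8}$$
It also gives $\mathbb EW\asymp n\log n$ and $\int w^2g\le Cn^{1-\zeta}$. Hence $\mathbb P(W<\mathbb EW/2)\le Cn^{-\zeta}$.

Let $\bar H(e)=\mathbb EH(x-Y_1+e)=(H*g*f)(x+e)$ and $\Gamma(y,e)=w(e)(H(x-y+e)-\bar H(e))$. Then $U-W\,(H*f)(x)=U_1+U_2+U_3$, where
$$U_1=\sum_jw(\varepsilon_j)\big(H(x-X_j)-(H*f)(x)\big),$$
$$U_2=\sum_{i\ne j}\Gamma(Y_i,\varepsilon_j),\qquad U_3=(n-1)\sum_jw(\varepsilon_j)\bar H(\varepsilon_j).$$

First, $\mathbb EU_1^2\le n\Lambda\|H\|^2\int w^2g\le Cn^2m$.

Next, $\Gamma$ is centred in its first argument. The terms $(i,j)$ and $(i',j')$ of $U_2$ are therefore orthogonal unless $i=i'$ or $(i',j')=(j,i)$. With $G(y)=\int(wg)(e)H(x-y+e)de$, we obtain
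$$\mathbb EU_2^2\le2n^2\,\mathbb E\!\int(w^2g)(e)H^2(x-Y_1+e)de+n^3\,\mathbb EG^2(Y_1). \tag{9}$$
By (8), the first term is at most $Cn^2m$. Since $G^2(y)\le C\int(wg)^2(e)|H(x-y+e)|de$, the second is at most $Cn^2$.

For $U_3$ we use the first moment. By (7) and (8),
$$\mathbb E|U_3|\le Cn^{1+2\zeta}\int|e|^p|\bar H(e)|de\le Cn^{1-\zeta}.$$

Finally, $H*f=f_m-f_{m_1}$, and $\min(\Lambda,y+z)^2\le2y^2+2\Lambda z$ for $y,z\ge0$. Apply this with $z=|U_3|/W$ on the event $\{W\ge\mathbb EW/2\}$. Using (4) and (i), we get
$$\mathbb E(\hat f_m^{(3)}-f(x))^2\le C\Big(m^{1-2\delta}+\frac{(\log n)^C}{\sqrt n}+\frac m{(\log n)^2}+n^{-\zeta}\Big),$$
which has the announced order. ∎

## 5. Proof of Proposition 3.2

We split the law of $(Y_1,\varepsilon_1)$ into a remainder and pieces on which the two coordinates are independent, and we perturb only those pieces. Each piece is handled by the following elementary form of the second moment computation of [1] and [10, Theorem 1].

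**Lemma 5.1.** *Let $\mu,\mu'$ be probabilities. Let $L(y,e)$ be centred in each variable under $\mu\otimes\mu'$, with $|L|\le1/2$, and put $\lambda=\int L^2d(\mu\otimes\mu')$. Draw independently $d$ pairs from $(1+L)\,\mu\otimes\mu'$ and $d'-d\ge0$ further $y$'s from $\mu$. Then permute the $d'$ values of $y$ uniformly at random. The Kullback divergence of the resulting law from $\mu^{\otimes d'}\otimes\mu'^{\otimes d}$ is at most $2\lambda d/d'$.*

*Proof.* The likelihood ratio is the average, over injections $\tau:\{1,\dots,d\}\to\{1,\dots,d'\}$, of
$$\sum_{I\subset\{1,\dots,d\}}\ \prod_{i\in I}L(y_{\tau(i)},e_i).$$
The products indexed by $(I,\tau)$ and $(I',\tau')$ are orthogonal unless $I=I'$ and $\tau(I)=\tau'(I)$. In that case their inner product is at most $\lambda^{|I|}$. For independent uniform $\tau,\tau'$, the equality $\tau(I)=\tau'(I)$ has probability $1/\binom{d'}{|I|}$. The $\chi^2$ divergence, which dominates the Kullback divergence, is thus at most
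$$\sum_{r=1}^d\binom dr\binom{d'}r^{-1}\lambda^r\le\sum_{r\ge1}(\lambda d/d')^r\le2\lambda d/d'.\qquad∎$$

**The two hypotheses.** Let
$$f_0=(1-\eta)f_\circ+\eta\sum_jh_j\kappa_j,\qquad f_1=f_0+\psi.$$
The Sobolev norm and the $p$th moment of $\sum_jh_j\kappa_j$ are bounded uniformly in admissible $h$. We fix $\eta>0$ so small that $f_0$ satisfies both constraints with a margin independent of $h$. We have $\int\psi=0$, $f_0\ge\eta\kappa/2$ and $|\psi|\le\sqrt{c_*}\langle t\rangle^{-\beta}$. So (3) implies $f_1\in\mathcal F_p$ when $c_*$ is small.

By Le Cam's two-point bound, it suffices to show that the two laws of the data are within total variation $1/2$. By exchangeability, the data may be reduced to the two unordered samples.

**Labels.** One of $|y-k|$ and $|e-k|$ is at least $|y-e|/2$, so $\sum_k\kappa_k(y)\kappa_k(e)\le C\kappa(y-e)$. Put $g_k=\kappa_kg/\rho_k$, which is a density. For a constant $c_0\in(0,1]$, the joint density of $(Y_1,\varepsilon_1)$ under $f_0$ satisfies
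$$f_0(y-e)g(e)\ge c_0\sum_{k',k}h_{k'-k}\,\rho_k\,\kappa_{k'}(y)\,g_k(e).$$
A pair can therefore be generated as follows. With probability $c_0h_{k'-k}\rho_k$, it receives the label $(k',k)$ and is drawn from $\kappa_{k'}\otimes g_k$. Otherwise it receives the label $\partial$ and is drawn from the normalized remainder. Call $P_0$ the law of the labelled pair.

Choose a real Schwartz function $\omega$ such that $\omega^*$ is supported in $[-u_0,u_0]$ and $\omega^*(0)=1$. Poisson summation gives $\sum_k\omega(y-k)=1$. Define
$$L_k(y,e)=\frac{\omega(y-k)\,\psi(y-e)}{c_0h_0\,\kappa_k(y)\,\kappa_k(e)}.$$
Since $1/\kappa_k(e)\le C\langle y-e\rangle^\beta\langle y-k\rangle^\beta$, we have, for small $c_*$,
$$|L_k(y,e)|\le C\langle y-e\rangle^\beta|\psi(y-e)|\le1/4. \tag{10}$$
Moreover $\int L_k(y,e)\kappa_k(y)dy=0$ by Parseval's formula, because $\psi^*$ vanishes on the support of $\omega^*$.

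Let $P_1$ be obtained from $P_0$ by giving the density $(1+L_k)\kappa_k\otimes g_k$ to the pairs with label $(k,k)$, for every $k$. This adds $\sum_k\omega(y-k)\psi(y-e)g(e)=\psi(y-e)g(e)$ to the joint density. So $P_1$ is a labelled version of model (1) under $f_1$.

**Removing the marginal effect.** Let
$$\ell_k(y)=\int L_k(y,e)g_k(e)de=\frac{\omega(y-k)\,(\psi*g)(y)}{c_0h_0\,\rho_k\,\kappa_k(y)},\qquad L_k^0=L_k-\ell_k.$$
The function $L_k^0$ is centred in each variable and $|L_k^0|\le1/2$. By (10) and the boundedness of $\kappa$,
$$\iint(L_k^0)^2\,\kappa_k\otimes g_k\le\iint L_k^2\,\kappa_k\otimes g_k\le C\int\langle t\rangle^{2\beta}\psi^2. \tag{11}$$
Define $P_2$ as $P_1$, with $L_k^0$ in place of $L_k$. We have $\rho_k\ge c\langle k\rangle^{-\beta}$, hence $1/\rho_k\le C\langle y\rangle^\beta\langle y-k\rangle^\beta$. Bounding the Kullback divergence by the $\chi^2$ divergence, we find
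$$\mathrm{KL}(P_1^{\otimes n},P_2^{\otimes n})\le2n\sum_kc_0h_0\rho_k\int\ell_k^2\kappa_k\le Cn\int\langle y\rangle^\beta(\psi*g)^2\le Cc_*. \tag{12}$$

**The effect of shuffling.** To compare $P_2$ with $P_0$, we disclose more than the data:

- all labels and all errors;
- the pairs with label $\partial$;
- for each $k$, in random order, the $n_k'$ values $Y_i$ whose label has first coordinate $k$.

Let $n_k$ be the number of labels equal to $(k,k)$. The labels have the same law under $P_0$ and $P_2$. Given the labels, form for each $k$ the block consisting of these $n_k'$ values and the $n_k$ errors with label $(k,k)$. The blocks are independent. Everything else that is disclosed is independent of them and has the same law under $P_0$ and $P_2$.

By Lemma 5.1 and (11), the Kullback divergence of the disclosed variables under $P_2$ from their law under $P_0$ is at most
$$C\int\langle t\rangle^{2\beta}\psi^2\ \sum_k\mathbb E[n_k/n_k'].$$
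With $z_k=c_0(h*\rho)_k$, we have
$$\mathbb E\frac{n_k}{n'_k}=nc_0h_0\rho_k\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,z_k)}\le c_0\rho_k\min(n,1/z_k).$$
The sum over $k$ is at most $\mathcal N(h)$, so the divergence is at most $Cc_*$. We combine this with (12) through Pinsker's inequality and the triangle inequality. The total variation between the two laws of the data is at most $C\sqrt{c_*}$, which is at most $1/2$ for small $c_*$. ∎

## 6. Proofs of Theorems 3.3 and 3.4

Both lower bounds use the following choice of $h$. For $T\le\infty$, let $\Sigma_T=\sum_{|j|\le T}(\rho_j\langle j\rangle^p)^{1/2}$, and suppose that it is finite. Put $h_j=(\rho_j\langle j\rangle^{-p})^{1/2}/(2\Sigma_T)$ for $0<|j|\le T$, and give the remaining mass to $0$. Then $h$ is admissible and $h_0\ge\sqrt{\rho_0}/(2\Sigma_T)$. Since $(h*\rho)_k\ge\rho_0h_k$,
$$\mathcal N(h)\le\frac{2\Sigma_T^2}{\rho_0}+n\sum_{|k|>T}\rho_k. \tag{13}$$

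### Proof of Theorem 3.3

The upper bound is Proposition 3.1. Indeed, in the cases not covered by (ii) or (iii), the minimum equals $r_n$ for large $n$.

For the lower bound, (A3) gives $\rho_k\le C\langle k\rangle^{-\min(\beta,1+\alpha)}$. We first check that $\mathcal N(h)\le CN$ for some admissible $h$.

- If $\alpha\le p$, take $h_0=1$. Then $\mathcal N(h)=\sum_k\min(n\rho_k,1)\le Cn^{1/(1+\alpha)}=CN$.
- If $p<\alpha<1+p$, take $T=n^{1/(1+p)}$. Both terms of (13) are at most $CnT^{-\alpha}=CN$.
- If $\alpha=1+p$, the same $T$ gives $\Sigma_T\le C\log n$, and the second term of (13) is bounded.
- If $\alpha>1+p$, then $\Sigma_\infty<\infty$ and we take $T=\infty$.

Let $m'=n^{1/(2\delta+2\gamma)}$ if $s=0$, and $m'=(\log n/b)^{1/s}$ if $s>0$. Put $m=\max(m',N^{1/(2\delta)})$. Take a real Schwartz function $\Psi$ with $\Psi(0)=1$ and $\Psi^*$ supported in $1\le|u|\le2$, and set
$$\psi(t)=c_1m^{1/2-\delta}\Psi(m(t-x)).$$
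The first two terms of (3) are at most $Cc_1^2$. The third is at most $Cc_1^2Nm^{-2\delta}\le Cc_1^2$. By Plancherel's formula and (A1)–(A2), the fourth is at most
$$Cn\sum_{j\le\beta/2}\|(\psi^*g^*)^{(j)}\|^2\le Cc_1^2\,n\,m^{\beta s-2\delta-2\gamma}e^{-2bm^s}\le Cc_1^2.$$
For small $c_1$, Proposition 3.2 yields $R_n\ge c\,m^{1-2\delta}$, which is the claim. ∎

If only the $Y_j$ are observed, the same hypotheses with $m=m'$ give the classical lower bound $cr_n$ on $\mathcal F_p$. Indeed $f_0*g\ge c\langle\cdot\rangle^{-\beta}$, so the fourth term of (3) controls $n\chi^2(f_1*g,f_0*g)$.

### Proof of Theorem 3.4

Let $Z=\{g^*=0\}$. This set is closed and symmetric, and it does not contain $0$.

*Necessity.* Suppose that $Z$ has an interior point and that $\sum_k\sqrt{\pi_k}<\infty$. There is a real Schwartz function $\psi$ with $\psi(x)\ne0$ and $\psi^*$ supported in $Z$, so that $\psi*g=0$. Since $\beta>2$,
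$$\Sigma_\infty\le C\sum_{j,k}\sqrt{\pi_j}\,\langle j-k\rangle^{-\beta/2}<\infty.$$
By (13), a fixed small multiple of $\psi$ satisfies (3) for all $n$. Hence $\inf_nR_n>0$.

*Sufficiency when $Z$ has empty interior.* The functions $t\mapsto\int\varphi(t+e)g(e)de$, for $\varphi\in C_0(\mathbb R)$, are dense in $C_0(\mathbb R)$. Indeed, a finite signed measure annihilating them has a Fourier transform that vanishes off $Z$, hence everywhere. Now $f_m(x)$ is the integral of $f$ against a fixed element of $C_0(\mathbb R)$. Together with (4), this provides statistics $n^{-1}\sum_i\varphi(Y_i)$ with arbitrarily small uniform bias and variance $O(1/n)$.

*Sufficiency when $\sum_k\sqrt{\pi_k}=\infty$.* Fix $m$ large and $\eta$ small, and split the Fourier inversion integral for $f(x)$ into four parts.

The frequencies $|u|>m$ contribute $O(m^{1/2-\delta})$. The set $\{|u|\le m,\ 0<|g^*|\le\eta\}$ contributes at most its measure, which tends to $0$ with $\eta$. On $\{|u|\le m,\ |g^*|>\eta\}$, the ratio $\hat f_Y^*/g^*$ gives an unbiased estimator with variance $O(1/n)$. It remains to estimate $(H*f)(x)$, where now $H^*=\mathbf 1_{Z\cap[-m,m]}$. This function $H$ is real and bounded, $H$ and $H'$ belong to $L^2$, and $H*g=0$.

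Let $F$ be a finite set of integers with $\pi_k>0$. Take $w=\sum_{k\in F}\pi_k^{-1/2}\mathbf 1_{[k,k+1)}$, so that $V:=\int wg=\sum_{k\in F}\sqrt{\pi_k}$. Define $U$ by (2), and $\bar H$, $\Gamma$, $G$ as in Section 4. Here $\bar H=0$, and $G$ can be computed because $g$ is known. Consider the estimator
$$\frac{U-(n-1)\sum_iG(Y_i)}{nV}=\frac1{nV}\sum_jw(\varepsilon_j)H(x-X_j)+\frac1{nV}\sum_{i\ne j}\big(\Gamma(Y_i,\varepsilon_j)-G(Y_i)\big).$$
The first term has mean $(H*f)(x)$ and variance $O(1/n)$, uniformly in $f$.

The kernel of the second term is centred in both arguments, so the computation leading to (9) applies without the term in $n^3$. Since $\int_k^{k+1}w^2g\le1$, the second moment of this term is at most
$$\frac2{V^2}\sup_y\sum_k\sup_{k\le e<k+1}H^2(y+e)\le\frac{4(\|H\|^2+\|H'\|^2)}{V^2}.$$
As $V$ can be made arbitrarily large, $\limsup_nR_n=0$. ∎
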